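# A FAST EXACT METHOD TO REFIT ALL THE FACTORS OF ORTHOGONAL LOADINGS PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goutis showed that orthogonal loadings partial least squares with one response can be computed without regressions, in $O(nk)$ operations per factor for an $n\times k$ data matrix. Let $d=\min(n,k)$. We show that after one reduction of the matrix, costing $O(nkd)$, the scores and loadings of *all* the factors can be found for any response in $O(nk\log^2 d)$ operations. With $m\le d$ responses and $q$ rank one changes of the matrix, the cost is $O((m+q)nk\log^4 d)$ plus the usual $m\times m$ eigenvector per factor. This includes updating the reduction. The method is deterministic. It assumes exact real arithmetic, but nothing about rank or singular values. For one response and bounded $q$ it is optimal up to logarithmic factors.

*Key words and phrases*: Arithmetic complexity, calibration, cross-validation, Lanczos bases, low rank updating.

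## 1 Introduction

The orthogonal loadings algorithm for partial least squares (PLS) [1,2] extracts bilinear terms $t_ip_i^T$ from an $n\times k$ matrix $X$ and performs a multiple regression after each one. Goutis [3] proved that for one response the regression can be dropped. His recursion is a form of the Lanczos process, whose connection with PLS is classical [4,5], and it takes $O(nkr)$ operations for $r$ factors. He named repeated fitting, as in cross-validation, as its main use, and he left the multivariate case open.

Kernel algorithms [6,7] and their cross-validation versions [8,9] save work by reusing cross-product matrices; see also [10]. In each fit they still spend at least of the order of $d^2$ operations per factor, where $d=\min(n,k)$. One can make the iteration cheap by rotating to principal components, but returning to the scores and loadings is then a dense matrix product. For square data and a full set of factors, each of these routes costs of the order of $d^3$ per fit, or at best one multiplication of $d\times d$ matrices.

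In this note we bring the cost of every fit after the first down to $d^2$ times a power of $\log d$, for a bounded number of responses and changes of $X$ of bounded rank. For general shapes, all the factors then cost what one step of the method of [3] costs, apart from logarithms. The responses may change arbitrarily between fits, and the vectors obtained are exactly those of the standard algorithm (Theorem 2.1). For one response we also obtain all leave-one-out residuals, for all numbers of factors, in $O(nd\log^3d)$ operations after the initial reduction (Theorem 2.2). Finally, we prove that a refit needs of the order of $nk$ operations, and that a complete fit from raw data is at least as hard as matrix multiplication (Theorem 2.3). As in [3], all statements concern exact arithmetic.

We rely on fast Krylov and orthogonal polynomial transforms [11,12]. The closest exact updating results concern the Frobenius normal form. In [13] the cost grows with the number of invariant factors and the transformation is kept implicitly. The updates in [14,15] require generic matrices. None of these gives orthogonal bases. Approximate counterparts for singular vectors and polynomial transforms are known from multipole methods [16,17]. The steps which we believe to be new are an exact orthogonal update valid for every matrix (Lemmas 2.3 and 2.4) and a fast factorisation of the multivariate loadings (Lemma 2.6).

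## 2 Refitting orthogonal loadings PLS

Let $X$ be $n\times k$ and $Y$ be $n\times m$, with $1\le m\le d$. Write $S=X^TX$ and $\lambda=\log_2(2d)$. Centring plays no role before Theorem 2.2. Fix a rule $\mathrm{ev}$ that assigns to each symmetric $m\times m$ matrix a unit eigenvector for its largest eigenvalue, with $\mathrm{ev}=1$ if $m=1$. The standard algorithm is the following.

Set $E_0=X$ and $F_0=Y$.
For $i=1,2,\ldots$, while $E_{i-1}^TF_{i-1}\ne0$:

$$\begin{aligned}
c_i&=\mathrm{ev}(F_{i-1}^TE_{i-1}E_{i-1}^TF_{i-1}),\qquad p_i=\frac{E_{i-1}^TF_{i-1}c_i}{\|E_{i-1}^TF_{i-1}c_i\|} &&(1)\\
t_i&=E_{i-1}p_i &&(2)\\
E_i&=E_{i-1}-t_ip_i^T &&(3)\\
F_i&=Y-T_i(T_i^TT_i)^{-1}T_i^TY. &&(4)
\end{aligned}$$

Here $T_i=(t_1\ldots t_i)$ and $P_i=(p_1\ldots p_i)$. We let $r$ be the total number of steps and $B_i=P_i(T_i^TT_i)^{-1}T_i^TY$ the regression coefficients. We shall use the following form, which has no regressions.

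Set $G_0=X^TY$ and $L_0=0$.
For $i=1,2,\ldots$, while $G_{i-1}\ne0$:

$$\begin{aligned}
c_i&=\mathrm{ev}(G_{i-1}^TG_{i-1}),\qquad \sigma_i=\|G_{i-1}c_i\|,\qquad p_i=G_{i-1}c_i/\sigma_i &&(5)\\
L_i&=L_{i-1}+p_ic_i^T/\sigma_i &&(6)\\
w_i&=L_ic_i,\qquad \tau_i=w_i^TSw_i &&(7)\\
G_i&=G_{i-1}-Sw_ic_i^T/\tau_i. &&(8)
\end{aligned}$$

For $m=1$ this is the conjugate gradient method [4]. Step (8) is the deflation of [6], with the response loading proportional to $c_i$ as in [7].

A *frame* of $X$ is a triple $(U,V,H)$ such that

$$X=UV^T,\qquad V^TV=I,\qquad H=U^TU\ \text{ is tridiagonal of order at most } d.$$

Householder bidiagonalisation [18] provides a frame in $O(nkd)$ operations. When the data change, the proposed method has three stages:

A. Update the frame.

B. Run (5)–(8) on $(U,Y)$, so that $H$ takes the place of $S$. Call the resulting matrix of loadings $\bar P$.

C. Return $P_r=V\bar P$ and $T_r=U\bar P$.

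The problem is to carry out A and C without multiplying dense matrices.

An *operation* is an addition, subtraction, multiplication, division, square root or comparison of real numbers. Calls of $\mathrm{ev}$ are counted separately. A *program* is a sequence of operations without comparisons, and it may use stored constants. We need three standard facts.

- **(F1)** Power series can be multiplied modulo $x^s$, and inverted if the constant term is nonzero, by programs of length $O(s\log 2s)$ [19, Chapters 8 and 9].
- **(F2)** All the quotients in Euclid's algorithm for two polynomials of degree at most $s$ can be found in $O(s\log^22s)$ operations [19, Chapter 11].
- **(F3)** A program for a scalar function yields, by a backward sweep, a program for its gradient which is longer by at most a constant factor [20].

A matrix $Q$ is *available at cost* $C$ if we hold programs of length at most $C$ for $u\mapsto Q^Tu$ and $z\mapsto Qz$. Up to a constant factor and a term linear in the dimensions, the first program suffices: apply (F3) to $u\mapsto z^TQ^Tu$.

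We write $\mathcal R(\cdot)$ for the range and $e_j$ for the coordinate vectors. A tridiagonal matrix is *unreduced* if no entry next to its diagonal is zero. For symmetric $H$, let $\mathcal K(a)$ be the span of $a,Ha,H^2a,\ldots$. Gram–Schmidt orthonormalisation of this sequence gives the *Lanczos basis* $Q(H,a)$ of $\mathcal K(a)$, which is empty if $a=0$. It satisfies $HQ=QJ$, where $J$ is symmetric tridiagonal, with diagonal entries $\alpha_i$ and off-diagonal entries $\beta_i>0$.

We begin with four general lemmas. In the first three, $H$ is any symmetric tridiagonal matrix of order $s\le d+1$. Lemmas 2.1 and 2.2 use known techniques [11,12,19], and we prove them in the form required.

**Lemma 2.1** *For vectors $u$ and $z$, the polynomials $\delta(x)=\det(I-xH)$ and $\delta(x)\,u^T(I-xH)^{-1}z$, and the numbers $u^TH^lz$ for $0\le l\le s$, are computed by a program of length $O(s\lambda^2)$.*

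*Proof.* Consider an interval of $\ell$ indices, and let $M$ be the corresponding principal submatrix of $I-xH$. Let $Z$ have four columns: the restrictions of $u$ and $z$, and the first and last coordinate vectors of the interval. We compute $\det M$ and $(\det M)Z^TM^{-1}Z$, which have degree at most $\ell$. The case $\ell=1$ is immediate.

Otherwise halve the interval. Then $M=D-xhN\Omega N^T$, where $D$ is the direct sum of the matrices of the two halves, $h$ is the entry of $H$ at the cut, $N$ consists of the two coordinate vectors next to the cut, and $\Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. With $K=I_2-xh\,\Omega N^TD^{-1}N$, Woodbury's formula gives

$$\det M=\det D\,\det K,\qquad M^{-1}=D^{-1}+xh\,D^{-1}NK^{-1}\Omega N^TD^{-1}.$$

The entries of $Z^TD^{-1}Z$, $Z^TD^{-1}N$ and $N^TD^{-1}N$ are sums of at most two ratios of polynomials already computed for the halves. These denominators and $\det K$ have constant term one. A bounded number of operations on series modulo $x^{\ell+1}$ therefore gives the polynomials for the whole interval. By (F1), each level of the recursion costs $O(s\lambda)$. A final division gives the required terms of $u^T(I-xH)^{-1}z=\sum_l x^l\,u^TH^lz$. □

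**Lemma 2.2** *For $a\ne0$, in $O(s\lambda^2)$ operations we can compute $J$ and make $Q(H,a)$ available at cost $O(s\lambda^2)$.*

*Proof.* Let $Q(H,a)=(z_1\ldots z_\nu)$, so that $z_1=a/\|a\|$. Reversing the polynomials of Lemma 2.1 gives

$$R_1=\det(xI-H),\qquad R_2=R_1\,z_1^T(xI-H)^{-1}z_1.$$

Let $\chi_i$ be the characteristic polynomial of the submatrix of $J$ with indices $i,\ldots,\nu$, and let $\chi_{\nu+1}=1$. Then $\chi_i=(x-\alpha_i)\chi_{i+1}-\beta_i^2\chi_{i+2}$, the last term being absent for $i=\nu$. Since $HQ=QJ$, we have $R_1=\gamma\chi_1$ for a polynomial $\gamma$, and $R_2/R_1=\chi_2/\chi_1$.

Put $\rho_1=\rho_2=1$, $\rho_{i+2}=-\beta_i^2\rho_i$, $R_i=\rho_i\gamma\chi_i$ for $i\le\nu+1$, and $R_{\nu+2}=0$. Then

$$R_i=\kappa_i(x-\alpha_i)R_{i+1}+R_{i+2},\qquad \kappa_i=\rho_i/\rho_{i+1},\qquad 1\le i\le\nu.$$

The degrees decrease, so this is Euclid's algorithm for $R_1$ and $R_2$. By (F2) we obtain $\nu$, the $\alpha_i$, the $\kappa_i$ and $\beta_i=(-\kappa_i\kappa_{i+1})^{-1/2}$.

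Next, $z_i=\pi_i(H)z_1$, where the polynomial rows $\phi_i=(\pi_i,\pi_{i-1})$ satisfy

$$\phi_1=(1,0),\qquad \phi_{i+1}=\phi_iA_i,\qquad A_i=\begin{pmatrix}(x-\alpha_i)/\beta_i&1\\-\beta_{i-1}/\beta_i&0\end{pmatrix},\qquad\beta_0=0.$$

Halve $[1,\nu]$ repeatedly, and store $A_i\cdots A_{j-1}$ for each interval $[i,j]$ that occurs. This takes $O(s\lambda^2)$ operations.

Given $u$, define the linear functional $\mu(f)=u^Tf(H)z_1$. The entries of $Q^Tu$ are the numbers $\mu(\pi_i)$. Suppose that on $[i,j]$ we know $\mu(x^l\phi_i)$ for $0\le l\le j-i$; on $[1,\nu]$, Lemma 2.1 supplies these values. If $j-i\le1$, we obtain $\mu(\phi_i)$ and $\mu(\phi_j)$ directly. Otherwise let $h=\lfloor(i+j)/2\rfloor$. We have $\phi_h=\phi_iA_i\cdots A_{h-1}$, and the stored product has degree at most $h-i$. Thus four convolutions give $\mu(x^l\phi_h)$ for $0\le l\le j-h$, and we continue on $[i,h]$ and $[h,j]$. Each level costs $O(s\lambda)$. □

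The Lanczos basis need not fill the space, and it never does if $H$ has a repeated eigenvalue. The next lemma completes it quickly in all cases. The same task takes $O(s^2)$ operations with plane rotations, as in [21].

**Lemma 2.3** *For any $a$ there is an orthogonal $Q$ such that $Q^Ta=\|a\|e_1$ and $Q^THQ$ is tridiagonal. In $O(s\lambda^3)$ operations we can compute $Q^THQ$ and make $Q$ available at cost $O(s\lambda^3)$. In particular, for every real $\eta$ the matrix*

$$Q^T(H+\eta\,aa^T)Q=Q^THQ+\eta\|a\|^2e_1e_1^T \tag{9}$$

*is tridiagonal.*

*Proof.* If $a=0$, take $Q=I$. Assume $a\ne0$.

We first describe a basic step. It applies to a symmetric tridiagonal matrix $H_*$ of order $\ell$ and vectors $a_*,b$ such that $\mathcal K(a_*)+\mathcal K(b)=\mathbb R^\ell$. Form

$$Q_1=Q(H_*,a_*),\qquad b'=b-Q_1Q_1^Tb,\qquad Q_2=Q(H_*,b').$$

The space $\mathcal K(a_*)$ is invariant and $H_*$ is symmetric, so $I-Q_1Q_1^T$ commutes with $H_*$. Applying this projection to $\mathcal K(a_*)+\mathcal K(b)$ shows that $\mathcal K(b')=\mathcal K(a_*)^\perp$. Hence $(Q_1\ Q_2)$ is orthogonal. It transforms $H_*$ into a direct sum $J_1\oplus J_2$ of unreduced blocks, either of which may be empty, and $a_*$ into $\|a_*\|e_1$. Call $J_1$ *active* if it is not empty. By Lemma 2.2, both the construction and a multiplication by $(Q_1\ Q_2)$ cost $O(\ell\lambda^2)$.

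Now split $H$ into unreduced blocks. In each block the first coordinate vector generates the whole space. Apply the basic step with this vector as $b$ and with the corresponding part of $a$ as $a_*$. The transformed $a$ is now a positive multiple of the first coordinate vector on every active block, and it is zero elsewhere.

Group the active blocks in pairs, leaving one over if necessary. On a pair, write the transformed $a$ as $a'+a''$, with one term in each block. Each term generates its own block, so

$$\mathcal K(a'+a'')+\mathcal K(a')=\mathcal K(a')+\mathcal K(a'')$$

is the whole space of the pair. The basic step therefore applies with $a_*=a'+a''$ and $b=a'$. It replaces two active blocks by one active block and at most one inactive block, and it preserves the form of $a$ just described.

After $O(\lambda)$ such rounds one active block remains, and we permute it to the front. The steps in a round act on disjoint sets of coordinates, so each round contributes $O(s\lambda^2)$ to both costs. □

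**Lemma 2.4** *From a frame of $X$ and vectors $a,b$, a frame of $X+ab^T$ can be computed in $O(nk\lambda^3)$ operations.*

*Proof.* We may assume $\|a\|=1$. If $b\notin\mathcal R(V)$, append the normalised vector $b-VV^Tb$ to $V$, a zero column to $U$, and a zero row and column to $H$. Now $b=Vf$ with $f=V^Tb$, and $X+ab^T=U'V^T$ with $U'=U+af^T$. Setting $h=U^Ta$, we have

$$U'^TU'=H-hh^T+(h+f)(h+f)^T.$$

Two applications of (9) give an orthogonal $Q$, available at cost $O(d\lambda^3)$, and the tridiagonal matrix $Q^TU'^TU'Q$. Compute $U'Q$ and $VQ$ row by row. Since $(n+k)d\le2nk$, this costs $O(nk\lambda^3)$. Call the new matrices $U,V,H$ again.

It remains to deal with the case where $H$ has order $d+1$. Then $k\ge d+1$, so $n=d$ and $H$ is singular. A null vector of an unreduced block is determined recursively by its first entry, so trying each block yields a null vector $z\ne0$ of $H$ in $O(d)$ operations. Transform $U,V,H$ once more, using Lemma 2.3 with the vector $z$. The first column of the new $U$ is $Uz/\|z\|=0$. Delete it, together with the first column of $V$ and the first row and column of $H$. □

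We now turn to the PLS recursion.

**Lemma 2.5**

*(a) Algorithms (1)–(4) and (5)–(8) stop at the same step and give the same $c_i$ and $p_i$. Moreover $P_i^TP_i=I$, $P_i^TG_i=0$, the matrix $T_i=XP_i$ has full column rank, and $B_i=\sum_{j\le i}w_jc_j^T/\tau_j$.*

*(b) $\mathcal R(SP_i)\subseteq\mathcal R(P_i)+\mathcal R(G_i)$, and $\mathcal R(P_r)$ is the smallest $S$-invariant space containing $\mathcal R(G_0)$.*

*(c) If $m=1$, then $E_i^Tt_i=-\sigma_i\tau_iG_i$, and the vectors $(-1)^{i-1}p_i$ form $Q(S,G_0)$.*

*Proof.* (a) Consider (1)–(4) first. Suppose that $P_i$ has orthonormal columns in $\mathcal R(X^T)$ and that $T_i=XP_i$. Then $T_i$ has full column rank and $E_i=X(I-P_iP_i^T)$. From $T_i^TF_i=0$ we get $P_i^TX^TF_i=0$ and $E_i^TF_i=X^TF_i$. So $p_{i+1}$ lies in $\mathcal R(X^T)$ and is orthogonal to $P_i$, and $t_{i+1}=Xp_{i+1}$. These properties therefore hold at all steps.

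We prove $G_i=X^TF_i$ by induction. Assume it for all indices below $i$, so that the two algorithms agree on $c_j$ and $p_j$ for $j\le i$. By (6) and (7),

$$w_i=\sum_{j\le i}p_j\,(c_j^Tc_i)/\sigma_j. \tag{10}$$

Thus $w_1,\ldots,w_i$ is a basis of $\mathcal R(P_i)$, and $\tau_i>0$. By (5) and (8),

$$G_{j-1}=\sigma_jp_jc_j^T+G_j(I-c_jc_j^T),\qquad Sw_j=\tau_j(G_{j-1}-G_j)c_j. \tag{11}$$

We claim that $G_j^Tw_i=c_i$ for $0\le j<i$. For $j=i-1$, we have $G_{i-1}^Tw_i=G_{i-1}^TG_{i-1}c_i/\sigma_i^2=c_i$. If the claim holds for some $j\ge1$, then (10) and (11) give

$$G_{j-1}^Tw_i=c_jc_j^Tc_i+(I-c_jc_j^T)c_i=c_i.$$

This proves the claim. The second identity in (11) now gives $w_j^TSw_i=0$ for $j<i$. Hence $Xw_i$ spans the orthogonal complement of $\mathcal R(T_{i-1})$ in $\mathcal R(T_i)$, and

$$F_i=F_{i-1}-Xw_i\,(w_i^TG_{i-1})/\tau_i=F_{i-1}-Xw_ic_i^T/\tau_i.$$

Multiplying by $X^T$ completes the induction. Summing over $i$ gives the formula for $B_i$, since $X$ is injective on $\mathcal R(P_i)$.

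(b) By (11), the spaces $\mathcal V_j=\mathcal R(P_j)+\mathcal R(G_j)$ increase with $j$, and $Sw_j\in\mathcal V_j$. This gives the inclusion. As $G_r=0$, the space $\mathcal R(P_r)=\mathcal V_r$ is invariant and contains $\mathcal R(G_0)$. Conversely, the vectors formed in (5)–(8) never leave an invariant space containing $\mathcal R(G_0)$.

(c) Here $p_i=\sigma_i(w_i-w_{i-1})$ with $w_0=0$. Also $Sw_{i-1}\in\mathcal V_{i-1}=\mathcal R(P_i)$ and $Sw_i=\tau_i(\sigma_ip_i-G_i)$. Therefore

$$E_i^Tt_i=(I-P_iP_i^T)Sp_i=-\sigma_i\tau_iG_i.$$

This is a negative multiple of $p_{i+1}$ if $i<r$, and zero if $i=r$. The middle expression is the Gram–Schmidt step of the Lanczos process, so the last assertion follows. □

Part (c) is Theorem 2.1 of [3], with a sign made explicit. The recursion given there returns $(-1)^{i-1}p_i$ and $(-1)^{i-1}t_i$, which leaves each term $t_ip_i^T$ unchanged.

For $m>1$ the loadings are in general not a Lanczos basis. We shall factor them through such bases. The proof splits a matrix into halves and a low rank correction, an idea due to Cuppen [22].

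**Lemma 2.6** *Given a frame and $\bar G_0=U^TY$, in $O(md^2\lambda^4)$ operations and $r$ calls of $\mathrm{ev}$ we can carry out stage B and make $\bar P$ available at cost $O(md\lambda^4)$. If $m=1$, then $\lambda^4$ can be replaced by $\lambda^2$ in both bounds.*

*Proof.* We put bars on the matrices of stage B. Each step costs $O(md)$, because $H$ is tridiagonal and (8) changes $\bar G_i^T\bar G_i$ by a matrix of rank at most two. Thus all the $\bar G_i$ and the entries of $\bar P$ take $O(md^2)$ operations. If $m=1$, Lemmas 2.5(c) and 2.2 finish the proof.

In general, assume $r\ge1$ and put $M=\bar P^TH\bar P$. For an interval $I\subseteq\{1,\ldots,r\}$ of length $\ell$, let $\bar P_I$ be the corresponding columns and $M_I=\bar P_I^TH\bar P_I$. We construct recursively an orthogonal $W_I$ such that $W_I^TM_IW_I$ is tridiagonal, and we compute the latter matrix.

If $\ell\le m$, form $M_I$ and reduce it by Householder transformations. This takes $O(md\ell)$ operations, and $W_I$ is available at cost $O(m\ell)$.

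If $\ell>m$, split $I$ into halves $I_1$ and $I_2$, and let $i$ be the last index in $I_1$. Let $\Gamma$ be an orthonormal basis of $\mathcal R(\bar G_i)$. By Lemma 2.5, the columns of $H\bar P_{I_1}$ lie in the orthogonal sum of $\mathcal R(\Gamma)$ and the span of the first $i$ loadings. The columns of $\bar P_{I_2}$ are orthogonal to that span, so

$$\bar P_{I_2}^TH\bar P_{I_1}=(\bar P_{I_2}^T\Gamma)(\Gamma^TH\bar P_{I_1}).$$

The matrix $\Gamma$ has at most $m$ columns. It and the two factors take $O(md\ell)$ operations to compute. Using $2(ab^T+ba^T)=(a+b)(a+b)^T-(a-b)(a-b)^T$, we obtain

$$M_I=(M_{I_1}\oplus M_{I_2})+\sum_l\pm\,a_la_l^T$$

with at most $2m$ known vectors $a_l$. Start from $W_{I_1}\oplus W_{I_2}$. For each $l$ in turn, express $a_l$ in the current coordinates and absorb its term by (9). The product of the transformations is $W_I$.

The new factors add $O(m\ell\lambda^3)$ to the costs for the two halves, so $W_I$ is available at cost $O(m\ell\lambda^4)$. The construction at $I$ therefore takes $O(md\ell+m^2\ell\lambda^4)$ operations. There are $O(\log(2d/m))$ levels, and $m\log(2d/m)=O(d)$. Hence the total is $O(md^2\lambda^4)$.

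Let $W$ be the matrix obtained for the whole interval. We have the tridiagonal matrix $H'=W^TMW$, and we compute $G'=W^T(\bar P^T\bar G_0)$ within the same bound. By Lemma 2.5, the matrix $Z=\bar PW$, which we do not form, satisfies

$$Z^TZ=I,\qquad HZ=ZH',\qquad \bar G_0=ZG'. \tag{12}$$

For a matrix $G=(g_1\ldots g_m)$, define $\mathcal Q(H,G)=(Q_1\ldots Q_m)$ by

$$Q_l=Q\Big(H,\ g_l-\sum_{j<l}Q_jQ_j^Tg_l\Big).$$

Orthogonal complements of invariant spaces are invariant. Thus $\mathcal Q(H,G)$ is an orthonormal basis of the smallest invariant space containing $\mathcal R(G)$. By Lemma 2.2, in $O(m^2d\lambda^2)$ operations it becomes available at cost $O(md\lambda^2)$.

This construction uses only linear combinations, inner products and multiplication by $H$. So (12) implies $\mathcal Q(H,\bar G_0)=Z\,\mathcal Q(H',G')$. The left side has $r$ columns by Lemma 2.5(b). Hence $\mathcal Q(H',G')$ is square and orthogonal, and

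$$\bar P=\mathcal Q(H,\bar G_0)\;\mathcal Q(H',G')^T\;W^T. \tag{13}$$

Each factor is available at cost $O(md\lambda^4)$. □

We can now give the main result.

**Theorem 2.1** *Let $X$ be any real $n\times k$ matrix for which a frame is given. Let $X'=X+\sum_{l=1}^qa_lb_l^T$, where $q\ge0$ and the vectors are given, and let $Y$ be any $n\times m$ matrix with $m\le d$. Then stages A–C produce a frame of $X'$ and exactly the loadings $p_i$ and scores $t_i$, $i=1,\ldots,r$, that (1)–(4) gives for $(X',Y)$. These, together with all the coefficient matrices $B_i$, take*

$$O\big(nk\,(q\lambda^3+m\lambda^4)\big)$$

*operations and $r$ calls of $\mathrm{ev}$. For one response the bound is $O\big(nk\,(q\lambda^3+\lambda^2)\big)$.*

*Proof.* Applying Lemma 2.4 $q$ times gives a frame $(U,V,H)$ of $X'$. Form $\bar G_0=U^TY$ in $O(ndm)$ operations and apply Lemma 2.6.

We have $X'^TX'=VHV^T$, $X'^TY=V\bar G_0$ and $V^TV=I$. By induction, the runs of (5)–(8) on $(X',Y)$ and on $(U,Y)$ satisfy $G_i=V\bar G_i$ and $L_i=V\bar L_i$. They pass the same matrices to $\mathrm{ev}$, and they have the same $c_i$, $\sigma_i$, $\tau_i$ and $r$. By Lemma 2.5(a), the output of (1)–(4) is therefore

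$$P_r=V\bar P,\qquad T_r=X'P_r=U\bar P.$$

By Lemma 2.6, each of the $n+k$ rows of these products costs $O(md\lambda^4)$, or $O(d\lambda^2)$ if $m=1$. Since $\sigma_i$, $\tau_i$ and $c_i$ are known, $L_i$, $w_i$ and $B_i$ then take $O(km)$ operations per factor. The bounds follow from $r\le d$ and $(n+k)d\le2nk$. □

Because a frame is returned, the theorem can be applied along any sequence of data sets, with the same worst case bound at every step. Recentring is a rank one change. So is the insertion or deletion of a case or a variable, if absent ones are represented by zero rows or columns.

When only cross-validated residuals are wanted, we need not write down the vectors at all. From now on there is one response $y$, and $X$ and $y$ are centred, with $n\ge3$. Let $\varepsilon_{ji}$ be the error in predicting $y_j$ from the $i$ factor fit to the other $n-1$ cases, recentred. If that fit stops before $i$ factors, its final coefficients are used.

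**Theorem 2.2** *Given a frame of $X$, all the residuals $\varepsilon_{ji}$, $1\le j\le n$, $1\le i\le d$, can be computed in $O(nd\lambda^3)$ operations.*

*Proof.* Let $x_j^T$ and $u_j^T$ be the $j$th rows of $X$ and $U$. Put $\theta=n/(n-1)$ and $a=\theta(e_j-\mathbf 1/n)$. The recentred sample, with a zero row in place of case $j$, is $(X-ax_j^T,\ y-ay_j)$. Since $X^Ta=\theta x_j$, $y^Ta=\theta y_j$ and $\|a\|^2=\theta$, its cross-products are

$$S_j=S-\theta x_jx_j^T,\qquad g_j=X^Ty-\theta y_jx_j. \tag{14}$$

If $b_{ji}$ is its coefficient vector, then $\varepsilon_{ji}=\theta(y_j-x_j^Tb_{ji})$.

Compute $U^Ty$ once. In the coordinates given by $V$, the cross-products (14) are $H-\theta u_ju_j^T$ and $U^Ty-\theta y_ju_j$. Use (9) to make the first tridiagonal, and then apply Lemma 2.3 with the transformed second. In $O(d\lambda^3)$ operations we reach orthonormal coordinates in which the cross-products are a tridiagonal $H'$ and $\sigma e_1$, and we know the coordinates $z$ of $x_j$.

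If $\sigma=0$, all the $b_{ji}$ vanish. Otherwise let $J$ be the leading unreduced block of $H'$, of order $\nu$. By Lemma 2.5(c), the fit has $\nu$ factors, and its loadings are the first $\nu$ coordinate vectors up to sign. By Lemma 2.5(a), $J$ is positive definite. Write $J=DD^T$ with $D$ lower bidiagonal, and solve $D\xi=(z_1,\ldots,z_\nu)^T$ and $D\zeta=\sigma e_1$. The leading blocks of $D$ are the Cholesky factors of the leading blocks of $J$, so

$$x_j^Tb_{ji}=\sum_{l\le\min(i,\nu)}\xi_l\zeta_l.$$

All these sums together take $O(d)$ further operations. □

Our last theorem shows how little room is left. An algorithm here is a computation tree using the operations above and arbitrary real constants. Part (a) is a parameter count in the manner of [23], and part (b) uses the methods of [20,24].

**Theorem 2.3** *Let $d\ge4$.*

*(a) For almost every centred $X$, any algorithm that returns $p_1$ for every centred $y$ with $X^Ty\ne0$ takes at least $((n-2)k-1)/2$ operations in the worst case. This holds even if the algorithm and its constants depend arbitrarily on $X$.*

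*(b) Suppose that an algorithm takes every centred $(X,y)$, without a frame, and returns all the scores in at most $C$ operations. Then a program of length $O(C+nk)$ multiplies an $n\times d$ matrix by a $d\times k$ matrix. The same holds if the algorithm returns only $\varepsilon_{11},\ldots,\varepsilon_{n1}$.*

*Proof.* A tree of bounded depth divides its inputs into finitely many semialgebraic sets. So every nonempty open set of inputs contains a ball on which a single program is executed.

(a) Suppose that $C$ operations suffice for $X$. The program on such a ball uses at most $2C+k$ constants, including any constant outputs. Treat these as parameters. Only finitely many forms of program remain, and we may choose the ball from a fixed countable basis of the space of centred $y$.

Fix a form and a ball. Consider the pairs, consisting of parameter values and a centred $X$ of rank at least two, for which the program returns $X^Ty/\|X^Ty\|$ throughout the ball. They form a semialgebraic set.

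Suppose that $X$ and $\tilde X$ go with the same parameter values. Let $f_l$ and $\tilde f_l$ be the coordinates of $X^Ty$ and $\tilde X^Ty$, regarded as linear forms in centred $y$. Then $f_l\tilde f_h=f_h\tilde f_l$ on the ball, and hence identically. Two of the $f_l$ are independent, so unique factorisation shows that $\tilde X$ is a multiple of $X$.

The set of pairs thus has dimension at most $2C+k+1$. If this is less than $(n-1)k$, its projection to the centred matrices has measure zero. A countable union of such projections also has measure zero, which proves (a).

(b) We first compute $\operatorname{tr}S^2$ on a nonempty open set in $C+O(nk)$ operations.

If the scores are returned, take $X$ of maximal rank with distinct nonzero singular values, and take $y$ orthogonal to none of the corresponding left singular vectors. By Lemma 2.5, $\mathcal R(P_r)=\mathcal R(X^T)$, so $X=T_rP_r^T$, and $T_r^TT_r$ is tridiagonal. Therefore

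$$\operatorname{tr}S^2=\sum_i\|t_i\|^4+2\sum_{i<r}(t_i^Tt_{i+1})^2.$$

If the residuals are returned, take the data for which all the $y_j$ and $x_j^Tg_j$ are nonzero. None of these polynomials vanishes identically. Since $b_{j1}=g_j\|g_j\|^2/(g_j^TS_jg_j)$, the residual $\varepsilon_{j1}$ gives $g_j^TS_jg_j$. With $g=X^Ty$, formula (14) yields

$$g_j^TS_jg_j=g^TSg-2\theta y_j\,x_j^TSg+\theta^2y_j^2\,x_j^TSx_j-\theta(x_j^Tg_j)^2.$$

Computing $Sg=X^T(Xg)$, we solve for all the numbers $x_j^TSx_j$ in $O(nk)$ operations. Their sum is $\operatorname{tr}S^2$.

In either case, pass to a ball on which one program is executed. Shrink it so that every argument of a square root is either positive throughout or identically zero, and replace the latter roots by zero. Fix $y$ at the centre of the ball and expand every intermediate result in a Taylor series in the first $n-1$ rows of $X$. Its homogeneous parts of degree at most four follow from those of its operands by a bounded number of additions and multiplications. Since $\operatorname{tr}S^2$ is a quartic polynomial, we obtain a program without divisions or roots, of length $O(C+nk)$, that computes it for all centred $X$.

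Now let $X$ consist of a matrix $Z$ above $-Z$, padded with zeros. Then $\operatorname{tr}S^2=4\operatorname{tr}(Z^TZ)^2$, whose gradient is $16ZZ^TZ$. By (F3), $ZZ^TZ$ has a program of length $O(C+nk)$. Take

$$Z=\begin{pmatrix}A&0\\ I&B\end{pmatrix},$$

with $A$ of size $\lfloor n/4\rfloor\times\lfloor d/4\rfloor$ and $B$ of size $\lfloor d/4\rfloor\times\lfloor k/4\rfloor$. The upper right block of $ZZ^TZ$ is $AB$. A bounded number of such products gives the product in the statement. □

## 3 Discussion

For one response and a change of bounded rank, Theorem 2.1 replaces the factor $r$ in the cost $O(nkr)$ of [3] by $\log^3d$, and by $\log^2d$ if only the response changes. By Theorem 2.3(a), no amount of preprocessing can remove more than these logarithms. Permutation tests, moving windows, stepwise selection of variables and the jackknife all consist of refits of this kind. For example, if $n\le k$, the complete decompositions of all $n$ leave-one-out samples take $O(n^2k\log^3n)$ operations from the raw data. The recursion of [3] takes of the order of $n^2k$ for one of them when the number of factors is of order $n$.

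The first fit is not accelerated. By Theorem 2.3(b), the frame cannot be omitted from the hypotheses of Theorem 2.1 unless matrices can be multiplied in a nearly linear number of operations. Rescaling every column is in general not a low rank change, so standardising the variables within each fold is not covered by the fast bounds.

The gains are asymptotic, and they appear only when the number of factors exceeds $m+q$ times a power of $\log d$. The method also uses exact tests for zero and represents polynomials by their coefficients. We have not tested it numerically and make no claim about its stability in floating point arithmetic. Whether the techniques of [16,17] lead to a stable version with comparable cost is a question we leave open.
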